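# A Lipschitz Threshold for Learning Koopman Spectra of Volume-Preserving Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colbrook, Mezić and Stepanenko proved that the approximate point spectrum of a Koopman operator can be learned from snapshots in one limit, provided that the map preserves the measure and has a known modulus of continuity $\alpha$. For non-invertible maps, this set is only the boundary of the spectrum. We ask: *for which $\alpha$ does their theorem extend to the whole spectrum?* We answer this for volume-preserving maps of any compact connected Riemannian manifold $\mathcal X$ and any concave $\alpha$ with $\alpha(\operatorname{diam}\mathcal X)>\operatorname{diam}\mathcal X$. If $\alpha$ is Lipschitz, one limit suffices, with one-sided error control. Otherwise exactly two limits are needed, even with exact data, and randomization cannot raise the success probability of one limit above $1/2$.

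On the circle $\mathbb R/\mathbb Z$ the transition is more drastic. A Lipschitz Lebesgue-preserving map with unitary Koopman operator is an isometry. For any non-Lipschitz concave $\alpha$ with $\alpha(1/4)>1/2$, every aperiodic zero-entropy automorphism is isomorphic to a Lebesgue-preserving map that has modulus $\alpha$ and is topologically conjugate to the doubling map. As a consequence, detecting a non-invariant recurrent observable from finite-precision snapshots of unitary systems takes one limit in the first case, while no finite tower of deterministic algorithms can do it in the second.

**Keywords** – Koopman operators, SCI hierarchy, modulus of continuity, Wold decomposition, realization of ergodic systems

The Solvability Complexity Index (SCI) of a problem is the number of successive limits that an algorithm needs in order to solve it [2]. Colbrook, Mezić and Stepanenko [1] brought this index to data-driven dynamics. Their central positive result combines two hypotheses: preservation of the measure, and a known modulus of continuity. The modulus serves only to control quadrature, so its form plays no role. Lipschitz, Hölder and far weaker moduli all give the same theorem.

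That theorem computes the approximate point spectrum, as does the later work on $L^p$ spaces [3]. It cannot tell a unitary Koopman operator from a proper isometry, whose spectrum fills the unit disk. This is the spectral difference between reversible dynamics and dynamics that loses information.

**Question:** *Under which moduli of continuity can the whole Koopman spectrum of a measure-preserving map be learned in one limit?*

The closest earlier result is due to Bobok, Činč, Oprocha and Troubetzkoy [4], building on [5]. They show that a generic continuous Lebesgue-preserving interval map is invertible almost everywhere. By Baire's theorem, this already points to a barrier when no modulus is imposed. It does not address a prescribed modulus, which is the hypothesis of [1]. A contrast between Lipschitz and Hölder maps is known for topological entropy [6], and sharp limit counts for spectral types of Schrödinger operators appear in [7]. We know of no earlier SCI classification of Koopman spectra that depends on the form of the modulus.

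**Example 1.1.** The doubling map $T_2(x)=2x$ on $S^1=\mathbb R/\mathbb Z$ has the closed unit disk as its Koopman spectrum. The algorithm of [1] returns the unit circle. Given any Lipschitz bound, Theorem 2.1 certifies the whole disk from finitely many snapshots. ■

**Example 1.2.** Weaken that bound to a modulus of order $t\log\log(1/t)$. By Theorem 2.3, there are Lebesgue-preserving maps with this modulus, arbitrarily close to $T_2$, that are measurably isomorphic to an irrational rotation. Every point has two preimages, yet the Koopman operator is unitary and has a basis of eigenfunctions. No finite set of finite-precision snapshots separates $T_2$ from all these maps. ■

## Summary of Main Results

Let $(\mathcal X,d_{\mathcal X})$ be a compact metric space with a finite Borel measure $\omega$. The Koopman operator of $F:\mathcal X\to\mathcal X$ is $\mathcal K_Fg=g\circ F$ on $L^2(\mathcal X,\omega)$. A *modulus* is a continuous, increasing, concave function $\alpha$ on $[0,\infty)$ with $\alpha(0)=0$. We call it *Lipschitz* if
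$$L_\alpha=\lim_{t\downarrow0}\alpha(t)/t$$
is finite. As in [1], we put
$$\Omega^{\alpha,m}_{\mathcal X}=\{F:\ F\text{ preserves }\omega,\ \ d_{\mathcal X}(F(x),F(y))\le\alpha(d_{\mathcal X}(x,y))\ \ \forall x,y\}.$$

- **Theorem 2.1:** On a compact connected Riemannian manifold, with $\alpha(\operatorname{diam}\mathcal X)>\operatorname{diam}\mathcal X$, one limit suffices for $\mathrm{Sp}(\mathcal K_F)$ on this class if and only if $\alpha$ is Lipschitz.
- **Proposition 2.2:** On the Cantor set, even the modulus $2t$ requires two limits.
- **Theorem 2.3:** On $S^1$, if $\alpha$ is not Lipschitz and $\alpha(1/4)>1/2$, the class contains a copy of every aperiodic zero-entropy automorphism.
- **Theorem 2.5:** For these moduli, a spectral question about unitary Koopman operators on $S^1$ has infinite SCI with finite-precision data. For Lipschitz moduli, one limit answers it.

## 2 Fundamental Barriers

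An algorithm may choose points $x$ adaptively and read $F(x)$ to any requested accuracy. With *exact data*, it reads $F(x)$ itself. Sets converge in the Hausdorff metric. We write $\mathbb T$ for the unit circle and $\overline{\mathbb D}$ for the closed unit disk in $\mathbb C$.

### Can we learn the whole spectrum?

**Theorem 2.1.** *Let $\mathcal X$ be a compact connected smooth Riemannian manifold of dimension $d\ge1$, with or without boundary, equipped with its geodesic distance and volume. Let $\alpha$ be a modulus with $\alpha(\operatorname{diam}\mathcal X)>\operatorname{diam}\mathcal X$, and let $\Omega=\Omega^{\alpha,m}_{\mathcal X}$.*

*(i) If $L_\alpha<\infty$, there are deterministic algorithms $\Gamma_n$ such that, for all $F\in\Omega$,*
$$\lim_{n\to\infty}\Gamma_n(F)=\mathrm{Sp}(\mathcal K_F),\qquad \Gamma_n(F)\subset\mathrm{Sp}(\mathcal K_F)+B_{2^{-n}}(0).$$

*(ii) If $L_\alpha=\infty$, then every sequence of deterministic or randomized algorithms, even with exact data, satisfies*
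$$\inf_{F\in\Omega}\mathbb P\Big(\lim_{n\to\infty}\Gamma_n(F)=\mathrm{Sp}(\mathcal K_F)\Big)\le\tfrac12 .$$
*The value $1/2$ is attained, and two limits suffice for deterministic algorithms.*

**The condition on the diameter:** A continuous volume-preserving map is onto, so $\Omega$ is empty if $\alpha(\operatorname{diam}\mathcal X)<\operatorname{diam}\mathcal X$. The theorem leaves out only the case of equality.

**Geometry is needed:** The positive result of [1] holds on every compact metric space. Part (i) does not.

**Proposition 2.2.** *Equip $\mathcal X=\{0,1\}^{\mathbb N}$ with the metric $2^{-\min\{n:x_n\ne y_n\}}$ and the fair-coin measure. The conclusions of Theorem 2.1(ii) hold for $\alpha(t)=2t$.*

### Which systems lie just beyond Lipschitz?

By an *automorphism* we mean an invertible measure-preserving map of a non-atomic standard probability space. It is *aperiodic* if its periodic points form a null set. Ergodicity is not assumed.

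**Theorem 2.3.** *Let $L_\alpha=\infty$, $\alpha(1/4)>1/2$ and $\varepsilon>0$. For every aperiodic automorphism $S$ of zero entropy there is $F\in\Omega^{\alpha,m}_{S^1}$ such that:*

- *$F$, with Lebesgue measure, is isomorphic to $S$;*
- *$F$ is topologically conjugate to $T_2$ and uniformly within $\varepsilon$ of $T_2$.*

**Sharpness:** Any map of degree two with modulus $\alpha$ forces $\alpha(1/4)\ge1/2$. Zero entropy is necessary, because such an $F$ has a two-set one-sided generator, and an automorphism with a finite one-sided generator has zero entropy [8, Chapter 4]. The condition $L_\alpha=\infty$ is necessary by Theorem 2.5(i) below.

**Comparison with earlier models:** For ergodic $S$, Krieger's theorem [9] gives a model on the two-symbol shift, with no control of a modulus. At the other extreme, some ergodic zero-entropy systems have no $C^\infty$ model with a positive smooth invariant density, in any dimension [10]. Theorem 2.3 applies to those systems too.

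The entropy restriction disappears at the level of operators.

**Corollary 2.4.** *If $L_\alpha=\infty$ and $\alpha(1/4)>1/2$, then the Koopman operator of every ergodic automorphism is unitarily equivalent to $\mathcal K_F$ for some $F\in\Omega^{\alpha,m}_{S^1}$.*

### From one limit to infinitely many

An observable $g$ is *recurrent* (or rigid) if $\mathcal K_F^{n_k}g\to g$ in $L^2$ along some sequence $n_k\to\infty$. Eigenfunctions are the simplest examples. Let $\Xi_{\rm rec}(F)=1$ if some recurrent $g$ has $\mathcal K_Fg\ne g$, and let $\Xi_{\rm rec}(F)=0$ otherwise. Put
$$\Omega^{\alpha,u}=\{F\in\Omega^{\alpha,m}_{S^1}:\ \mathcal K_F\text{ is unitary}\}.$$

**Theorem 2.5.** *(i) If $L_\alpha<\infty$, every $F\in\Omega^{\alpha,u}$ is a rotation or a reflection, and $\Xi_{\rm rec}$ can be computed in one limit.*

*(ii) If $L_\alpha=\infty$ and $\alpha(1/4)>1/2$, no tower of finite height computes $\Xi_{\rm rec}$ on $\Omega^{\alpha,u}$ from finite-precision data.*

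The example of infinite SCI in [1, Theorem B.1(c)] uses discontinuous maps that evade every sample. In part (ii), the data determine $F$ uniformly, with error bounds.

## 3 Discussion

The quadrature in [1] treats all moduli alike, but the spectrum does not. On a manifold, the line between one and two limits falls exactly at Lipschitz continuity, in every dimension. Three questions remain open here:

- Which compact metric measure spaces satisfy Theorem 2.1(i)?
- Does Theorem 2.5(ii) persist with exact data?
- If infinitely many branches are allowed, does every aperiodic automorphism of positive entropy have a circle model with a given non-Lipschitz modulus?

## 4 Methods

For the *upper bound*, we show that a Lipschitz volume-preserving map loses information exactly when some small cube has an image of excessive signed volume. Signed volume is stable under uniform perturbation. This is the classical null-Lagrangian property of the Jacobian [11].

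For the *lower bound*, we follow the adversary strategy of [1]. The new step is to undo a fold while keeping both the modulus and any finite set of exact snapshots. It uses a quantitative version of Rudin's well-distributed sets [12].

For the *realization*, we let $S$ control the biases of a sequence of coins. The randomness of the coins makes the resulting circle map Lipschitz. The biases can be recovered from the tosses, an instance of Furstenberg's filtering principle [13]. We then remove the randomness in stages. Obtaining an isomorphism from open conditions on joinings is an idea of Burton and Rothstein [14].

# Appendix of Supplementary Material

Appendix A fixes the computational model. Appendices B.1 and B.2 prove Theorem 2.1 and Proposition 2.2. Appendix B.3 proves Theorem 2.3 and Corollary 2.4, and Appendix B.4 proves Theorem 2.5.

## A Background

### A.1 Koopman isometries

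If $F$ preserves $\omega$, then $\mathcal K_F$ is an isometry. It is unitary if and only if $F$ is injective on a Borel set of full measure, and we then call $F$ *unitary*. The Wold decomposition gives (see [1, Section A.1.1])
$$\mathrm{Sp}(\mathcal K_F)=\begin{cases}\mathrm{Sp}_{\rm ap}(\mathcal K_F)\subset\mathbb T,&F\text{ unitary},\\ \overline{\mathbb D},&\text{otherwise}.\end{cases}\tag{1}$$

### A.2 Algorithms

We use the definitions of [1, Section A.2].

- A *general algorithm* makes finitely many readings. Its choice of readings and its output depend only on the values read.
- With finite-precision data ($\Delta_1$-information), a reading $(x,n)$ returns a point within $2^{-n}$ of $F(x)$. The algorithms must succeed for every such choice of answers.
- A *tower of height $k$* is a family of general algorithms whose $k$-fold iterated limit exists and equals the answer.
- A set-valued problem is in $\Sigma_k^G$ if it has a tower of height $k$ whose outermost terms $\Gamma_{n_k}$ lie in the $2^{-n_k}$-neighborhood of the answer.
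- *Randomized* algorithms $\Gamma_n$ also read a common sequence of fair coin flips, and each halts almost surely.

**Theorem A.1** ([1, Theorem B.5 and Step 1 of its proof]). *For every $(\mathcal X,\omega)$ and $\alpha$, there are general algorithms $\Gamma_n^{\rm ap}$ showing that the computation of $\mathrm{Sp}_{\rm ap}(\mathcal K_F)$ on $\Omega^{\alpha,m}_{\mathcal X}$ is in $\Sigma_1^G$. There is also an orthonormal basis $(e_j)$ for which each $\langle\mathcal K_Fe_i,e_j\rangle$ can be computed to any prescribed accuracy.*

**Lemma A.2.** *Let $A$ be a compact zero-dimensional metric space, and let $a\mapsto F_a\in\Omega$ be continuous for the uniform metric. If a tower of finite height computes $\Xi:\Omega\to\{0,1\}$ from finite-precision data, then $a\mapsto\Xi(F_a)$ is Borel.*

*Proof.* For each $(x,n)$, choose a locally constant function of $a$ that stays within $2^{-n}$ of $F_a(x)$, and use it to answer that reading. Every general algorithm then has an output that is locally constant in $a$. Iterated pointwise limits of continuous functions are Borel. □

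## B Statement of Theorems and Results

On a manifold, a *good chart* is a smooth chart on an open subset of the interior that is bi-Lipschitz and carries $\omega$ to Lebesgue measure. Countably many good charts cover the interior. To obtain one, take any chart, replace its first coordinate by the integral of the volume density in that coordinate, and shrink the domain.

### B.1 Upper bounds

**Theorem B.1.** *Computing $\mathrm{Sp}(\mathcal K_F)$ on $\Omega=\Omega^{\alpha,m}_{\mathcal X}$ is in $\Sigma_2^G$ for every $(\mathcal X,\omega)$ and $\alpha$, and one randomized limit succeeds with probability at least $1/2$. If $\mathcal X$ is a manifold as in Theorem 2.1 and $L_\alpha<\infty$, the problem is in $\Sigma_1^G$.*

**Lemma B.2.** *Let $F$ be a Lipschitz volume-preserving map of such a manifold, and let $J=|\det DF|$. Then $J\ge1$ almost everywhere. The map $F$ is unitary if and only if $J=1$ almost everywhere, and in that case almost every point has exactly one preimage.*

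*Proof.* We use the area formula [15, Section 3.2]:
$$\int_EJ\,d\omega=\int\#\big(E\cap F^{-1}(y)\big)\,d\omega(y).$$
For Borel $E$ we have $E\subset F^{-1}(F(E))$, so $\omega(E)\le\omega(F(E))\le\int_EJ\,d\omega$. Hence $J\ge1$ almost everywhere.

Suppose that $F$ is injective on a Borel set $X_0$ of full measure. For Borel $E\subset X_0$,
$$\int_EJ\,d\omega=\omega(F(E))=\omega\big(X_0\cap F^{-1}(F(E))\big)=\omega(E).$$
Thus $J=1$ almost everywhere.

Conversely, let $J=1$ almost everywhere. Then $\int\#F^{-1}(y)\,d\omega=\omega(\mathcal X)$. Since $F$ is onto, almost every $y$ has exactly one preimage. The preimage of the set of such $y$ has full measure, and $F$ is injective on it. □

*Proof of Theorem B.1.* **Step 1: Two limits.** Since $\mathcal K_F$ is an isometry, the numbers
$$\rho_{j,m}=1-\sum_{i\le m}|\langle\mathcal K_Fe_i,e_j\rangle|^2$$
decrease as $m\to\infty$ to $\rho_j=\operatorname{dist}(e_j,\operatorname{ran}\mathcal K_F)^2$. Compute $u_{j,m}\in[\rho_{j,m},\rho_{j,m}+1/m]$, so that $\inf_mu_{j,m}=\rho_j$.

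Let $\Gamma_{n_2,n_1}(F)=\overline{\mathbb D}$ if some $j\le n_2$ has $\min_{m\le n_1}u_{j,m}\ge1/n_2$. Otherwise let $\Gamma_{n_2,n_1}(F)=\Gamma^{\rm ap}_{n_2}(F)$. The test is monotone in $n_1$. In the limit, it holds exactly when $\max_{j\le n_2}\rho_j\ge1/n_2$. This never happens for unitary $F$, and it happens for all large $n_2$ otherwise. By (1), we have a $\Sigma_2^G$ tower.

For the randomized claim, let one coin flip choose between the constant sequence $\overline{\mathbb D}$ and the sequence $\Gamma_n^{\rm ap}$.

**Step 2: Signed volume is stable.** Let $Q\subset\mathbb R^d$ be a cube, and let $G,G':Q\to\mathbb R^d$ have $L$-Lipschitz components. Then
$$\Big|\int_Q\det DG-\int_Q\det DG'\Big|\le d\,L^{d-1}\,\mathcal H^{d-1}(\partial Q)\,\|G-G'\|_\infty .\tag{2}$$
For smooth maps, write the difference of the volume forms as
$$\sum_{i=1}^d dG'_1\wedge\dots\wedge dG'_{i-1}\wedge d(G_i-G'_i)\wedge dG_{i+1}\wedge\dots\wedge dG_d$$
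and apply Stokes' theorem to each term. For Lipschitz maps, extend the components to $\mathbb R^d$ and mollify.

**Step 3: For $L_\alpha<\infty$, the non-unitary maps form an open subset of $\Omega$.** Every map in $\Omega$ is $L_\alpha$-Lipschitz. Let $F\in\Omega$ be non-unitary, so that $J>1$ on a set of positive measure. Almost every point is interior and has an interior image. Hence there are good charts $\varphi,\psi$ such that $G=\psi\circ F\circ\varphi^{-1}$ has $|\det DG|>1$ at some Lebesgue point of $\det DG$. A small closed cube $Q$ centered at that point satisfies
$$\Big|\int_Q\det DG\Big|>|Q| .\tag{3}$$

If $F'\in\Omega$ is uniformly close to $F$, then $G'=\psi\circ F'\circ\varphi^{-1}$ is defined on $Q$, is uniformly close to $G$, and obeys a common Lipschitz bound. By (2), $G'$ also satisfies (3). Lemma B.2 shows that $F'$ is non-unitary.

**Step 4: One limit.** Read $F$ to accuracy $2^{-n}$ on a finite $2^{-n}$-net. Output $\overline{\mathbb D}$ if every map in $\Omega$ that fits these readings is non-unitary. Otherwise output $\Gamma_n^{\rm ap}(F)$.

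The disk is never output for unitary $F$. Every map that fits the readings lies within $2\alpha(2^{-n})+2^{1-n}$ of $F$. So for non-unitary $F$, Step 3 shows that the disk is output for all large $n$. Theorem A.1 and (1) finish the proof. □

The certificate behind Step 4 is explicit. By (2), the integral in (3) can be evaluated, with an error bar, from a Lipschitz interpolant of the snapshots.

### B.2 Lower bounds with exact data

**Lemma B.3.** *Let $B_1,B_2,\dots$ be disjoint Borel subsets of $\mathcal X$, and let $\Omega$ be a class of measure-preserving maps. Suppose that:*

*(a) each $B_k$ carries a measure-preserving non-unitary self-map $f_k$;*

*(b) for each finite $Z\subset\mathcal X$, it carries a measure-preserving unitary self-map $f_{k,Z}$ that equals $f_k$ on $Z\cap B_k$;*

*(c) $\Omega$ contains every map that is the identity off $\bigcup_kB_k$ and equals the identity, $f_k$ or some $f_{k,Z}$ on each $B_k$.*

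*Then the inequality in Theorem 2.1(ii) holds, even with exact data.*

*Proof.* Suppose that the success probability is at least $p>1/2$ on all of $\Omega$, and fix $q\in(1/2,p)$. Let $E_n(F)$ be the event $\operatorname{dist}(0,\Gamma_n(F))<1/2$. By (1) and Fatou's lemma,
$$\liminf_n\mathbb P(E_n(F))\ge p\ \text{ for non-unitary }F,\qquad \liminf_n\mathbb P(E_n(F)^c)\ge p\ \text{ for unitary }F.$$

Start with $F_0=\mathrm{id}$, $Z_0=\emptyset$ and $n_0=0$. At stage $k$, pick an index $j$ not used before with $B_j\cap Z_{k-1}=\emptyset$. Let $F_k'$ equal $f_j$ on $B_j$ and $F_{k-1}$ elsewhere. This map is non-unitary, so there is $n_k>n_{k-1}$ with $\mathbb P(E_{n_k}(F'_k))>q$.

There are only countably many finite strings of coin flips, and each halting run reads finitely many points. Hence there is a finite set $Z_k\supset Z_{k-1}$ with
$$\mathbb P\big(E_{n_k}(F_k')\text{ holds and the run reads only points of }Z_k\big)>q .$$
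Obtain $F_k$ from $F_k'$ by replacing $f_j$ with $f_{j,Z_k}$.

Each $B_j$ is altered at no more than one stage, so the $F_k$ have a pointwise limit $F\in\Omega$, and $F$ is unitary. Since $F=F_k'$ on $Z_k$, we have $\mathbb P(E_{n_k}(F))>q$ for every $k$. This gives $p\le1-q<1/2$, a contradiction. □

Now let $L_\alpha=\infty$, and put
$$\ell(t)=\max\{1,\sqrt{\alpha(t)/t}\},\qquad\gamma(t)=t\,\ell(t).$$
The function $\ell$ is non-increasing and $\gamma$ is increasing. As $t\downarrow0$, we have $\ell(t)\to\infty$ and $\gamma(t)/\alpha(t)\to0$.

Let $f:[0,1]\to[0,1]$ be the *fold*: it is affine on each third of the interval and takes the values $0,1,0,1$ at $0,\frac13,\frac23,1$.

**Lemma B.4.** *For every finite $Z\subset[0,1]$ there is a unitary Lebesgue-preserving map $f_Z:[0,1]\to[0,1]$ with $f_Z=f$ on $Z\cup\{0,1\}$ and*
$$|f_Z(x)-f_Z(x')|\le1000\,\gamma(|x-x'|)\qquad\forall x,x'.$$

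*Proof.* **Step 1: Three well-distributed sets.** Choose integers $m_0=0$ and $m_{n+1}\ge m_n+n+1$ with $\ell(2\cdot3^{-m_n})\ge3^n$ for all $n$. Consider the ternary digits of $y\in[0,1]$. Say that stage $n\ge0$ *fires* if the $n$ digits following position $m_n$ are all zero. Its *value* is the digit in position $m_n+n+1$.

Stage $0$ always fires, and for almost every $y$ only finitely many stages fire. Let $A_i^0$, for $i=0,1,2$, be the set where the last stage to fire has value $i$. Add the exceptional null set to $A_0^0$. The value digits are independent of the firing digits, so $|A_i^0|=1/3$.

Let $I\subset[0,1]$ be an interval of length $s>0$. It contains a triadic interval $I'$ of length $3^{-m}>s/6$, with $m\ge1$. Take the least $n$ with $m\le m_n$. Then $s<2\cdot3^{-m_{n-1}}$, so $\ell(s)\ge3^{n-1}$. Conditionally on $I'$, stage $n$ fires with value $i$ with probability $3^{-n-1}$. Independently, no later stage fires with probability at least $1/2$. Therefore
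$$|A_i^0\cap I|\ge\frac s6\cdot\frac{3^{-n-1}}2\ge\frac{s}{108\,\ell(s)}.\tag{4}$$

**Step 2: Fitting the data.** Cut $[0,1]$ into cells at the points of $f(Z)$. Place an affine copy of the partition $(A^0_i)$ in each cell, and call the resulting partition $(A_i)$. Since $\ell$ is non-increasing, (4) holds for $A_i$ on every interval contained in a single cell.

A general interval $I$ of length $s$ consists of whole cells and at most two partial ones. Either one partial cell, or the union of the whole cells, has length at least $s/3$. Hence
$$t:=|A_i\cap I|\ge\frac{s}{324\,\ell(s/3)}.$$
If $t\le s/3$, then $\ell(s/3)\le\ell(t)$. If $t>s/3$, then $s<3\gamma(t)$. In both cases
$$s\le324\,\gamma(t).\tag{5}$$

**Step 3: The map.** Put $W_i(y)=|A_i\cap[0,y]|$ and
$$\psi_0=W_0,\qquad\psi_1=\tfrac23-W_1,\qquad\psi_2=\tfrac23+W_2 .$$
These are homeomorphisms of $[0,1]$ onto its three thirds. Let $f_Z$ be the continuous map that has them as inverse branches. Applying (5) on each third gives the stated modulus. At every cut point $W_i(y)=y/3$, so $f_Z=f$ on $Z\cup\{0,1\}$.

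For Borel $E$ we have $|\psi_i(E)|=|A_i\cap E|$. Summing over $i$ shows that $f_Z$ preserves Lebesgue measure. The same identity shows that $\bigcup_i\psi_i(A_i)$ has full measure. The map $f_Z$ is injective on this set, because the $A_i$ are disjoint. □

*Proof of Theorem 2.1.* Theorem B.1 supplies the positive statements. For the lower bound, we verify the hypotheses of Lemma B.3.

**Step 1: Folds in $\mathbb R^d$.** Let $g$ be $f$ or some $f_Z$. Let $h=g-\mathrm{id}$ on $[0,1]$, extended by zero to $\mathbb R$. Then $|h|\le1$, and $h$ has modulus $C\gamma$ with $C=1001$. Put $\zeta(u,\rho)=\rho\,h(u/\rho)$ for $0<\rho\le1$, and $\zeta(u,0)=0$.

For $|u-u'|=t$,
$$|\zeta(u,\rho)-\zeta(u',\rho)|\le Ct\,\ell(t/\rho)\le C\gamma(t).$$
For $\rho-\rho'=t>0$, we claim that $|\zeta(u,\rho)-\zeta(u,\rho')|\le(C+1)\gamma(t)$. There are three cases.

- If $u\notin(0,\rho)$, both terms vanish.
- If $\rho'\le u<\rho$, then $\zeta(u,\rho')=0=\zeta(\rho,\rho)$ and $|u-\rho|\le t$.
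- If $0<u<\rho'$, use $\zeta(u,\rho')=(\rho'/\rho)\,\zeta(u\rho/\rho',\rho)$, together with $|u\rho/\rho'-u|\le t$ and $|\zeta(\cdot,\rho)|\le\rho$.

For $0<r\le1$ and $(u,v)\in\mathbb R\times\mathbb R^{d-1}$, define
$$G_g(u,v)=\big(u+\zeta(u,(r-|v|)_+),\,v\big).$$
When $d=1$, read $|v|=0$. This map is the identity outside the cone $\{0\le u\le r-|v|\}$, and it acts on each slice of the cone as a rescaled copy of $g$. By Fubini's theorem it preserves volume. It is non-unitary for $g=f$ and unitary for $g=f_Z$. If $Z$ contains the rescaled first coordinates of finitely many given points of the cone, then $G_{f_Z}=G_f$ at those points.

Finally, $G_g-\mathrm{id}$ has modulus $(2C+1)\gamma$, whatever $r$ and $Z$ are. A sum of such displacements on disjoint translated cones has at most twice this modulus, since at most two of the terms are non-zero at any given pair of points.

**Step 2: Transfer to $\mathcal X$.** Fix a good chart on $U$ and a compact set $U_0\subset U$ with non-empty interior. Consider any map $F$ obtained by placing maps $G_g$ on disjoint cones inside $U_0$, and the identity elsewhere. Write $t=d_{\mathcal X}(x,x')$. Since $\gamma(ct)\le c\gamma(t)$ for $c\ge1$, there is a constant $C'\ge1$, depending only on the chart, such that
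$$d_{\mathcal X}(F(x),F(x'))\le C'\gamma(t)\qquad\text{for }x,x'\in U.$$

Choose $0<t_0<\operatorname{dist}(U_0,\mathcal X\setminus U)$ with $C'\gamma\le\alpha$ on $[0,t_0]$. Two points at distance at most $t_0$ either both lie in $U$ or are both fixed. So $F$ obeys the modulus $\alpha$ at these distances.

By concavity and the condition on the diameter, there is $\delta>0$ with $\alpha(t)\ge t+\delta$ on $[t_0,\operatorname{diam}\mathcal X]$. Now choose infinitely many disjoint cones $B_k\subset U_0$, each of diameter at most $\delta/2$. No point moves by more than $\delta/2$, so $F$ obeys $\alpha$ at the remaining distances too. Lemma B.3 applies. □

*Proof of Proposition 2.2.* Let $B_k$ be the cylinder with prefix $w=1^k0$. Write its points as $way$, where $a$ is one symbol, and put $f_k(way)=wy$.

Given $Z$, let $Y$ be the finite set of tails $y$ of points of $Z\cap B_k$. Let $\tau(y)$ be the least $n\ge1$ such that $y_1\dots y_n$ begins no element of $Y$. Put
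$$f_{k,Z}(way)=w\,y_1\dots y_{\tau}\,a\,y_{\tau+1}\dots,$$
interpreted as $wy$ when $\tau=\infty$, that is, when $y\in Y$.

Since $\tau$ is an almost surely finite stopping time, this map preserves the measure, and $a$ can be read off from the output almost surely. So it is unitary, and it equals $f_k$ on $Z\cap B_k$. For both maps, the first $n$ output symbols depend only on the first $n+1$ input symbols. All the patched maps therefore have modulus $2t$. Apply Lemma B.3 and Theorem B.1. □

### B.3 Circle maps conjugate to the doubling map

Let $Y=[0,1]$ carry Lebesgue measure $\nu$. A family $(S_a)$ of automorphisms of $Y$ is *continuous* if $a\mapsto g\circ S_a$ is continuous in $L^2(\nu)$ for every $g\in L^2(\nu)$. Theorem 2.3 is the one-point case of the following statement.

**Theorem B.5.** *Let $\alpha$ and $\varepsilon$ be as in Theorem 2.3. Let $(S_a)_{a\in A}$ be a continuous family of aperiodic zero-entropy automorphisms, where $A$ is a compact zero-dimensional metric space. Then there are maps $F_a$ as in Theorem 2.3, with $F_a$ isomorphic to $S_a$, that depend continuously on $a$ in the uniform metric.*

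*From measures to maps.* Let $\sigma$ be the shift on $\Sigma=\{0,1\}^{\mathbb N_0}$. Identify $\Sigma$ with $S^1$, off a countable set, by binary expansion. Let $\mathcal M$ be the set of non-atomic, fully supported, $\sigma$-invariant probability measures.

For $\mu\in\mathcal M$, the function $\Phi_\mu(x)=\mu([0,x])$ defines a homeomorphism of $S^1$. The map
$$F_\mu=\Phi_\mu\circ T_2\circ\Phi_\mu^{-1}$$
preserves Lebesgue measure and is isomorphic to $(\Sigma,\mu,\sigma)$. This standard change of variables is also used in [5]. Weak convergence within $\mathcal M$ gives uniform convergence of $\Phi_\mu$, hence of $\Phi_\mu^{-1}$ and of $F_\mu$.

*From coins to measures.* Let $S$ be an automorphism and let $p:Y\to[\eta,1-\eta]$ be Borel, with $\eta>0$. Draw $y$ from $\nu$. Given $y$, draw independent bits $\xi_0,\xi_1,\dots$ with $\mathbb P(\xi_j=1\mid y)=p(S^jy)$. The joint law $P_{S,p}$ of $(y,\xi)$ is invariant under $S\times\sigma$.

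Let $\mu$ be the law of $\xi$. Each value of $\xi_0$ has conditional probability at least $\eta$, given the later bits. Hence $\mu\in\mathcal M$, and $\mu(I)\ge\eta\,\mu(T_2I)$ for every interval $I$ inside either half of the circle. Writing $F_{S,p}=F_\mu$, we obtain
$$\operatorname{Lip}(F_{S,p})\le1/\eta .\tag{6}$$

**Lemma B.6.** *If $S$ has zero entropy, then $p(y)$ is almost surely a function of $\xi$.*

*Proof.* Let $H$ denote Shannon entropy. For a finite partition $\mathcal P$ of $Y$,
$$H(\xi_0,\dots,\xi_{n-1})\le H\Big(\bigvee_{j<n}S^{-j}\mathcal P\Big)+n\,H(\xi_0\mid\mathcal P).$$
Divide by $n$, let $n\to\infty$, and then refine $\mathcal P$. This gives $H(\xi_0\mid\xi_1,\xi_2,\dots)\le H(\xi_0\mid y)$.

Put $q=\mathbb E[\xi_0\mid\xi_1,\xi_2,\dots]=\mathbb E[p(y)\mid\xi_1,\xi_2,\dots]$. In terms of the binary entropy function $h_2$, the inequality reads $\mathbb E\,h_2(q)\le\mathbb E\,h_2(p(y))$. Since $h_2$ is strictly concave, the conditional Jensen inequality forces $p(y)=q$. □

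**Lemma B.7.** *Let $S$ be aperiodic, let $p$ take values in $[\eta,1-\eta]$, and put $\eta'=\eta/4$. Every weak neighborhood of $P_{S,p}$ contains some $P_{S,p'}$ with*
$$p'(y)=\eta'(1+y)+(1-3\eta')\,b(y),\qquad b:Y\to\{0,1\}\text{ Borel}.\tag{7}$$

Any $p'$ of this form is injective, takes values in $[\eta',1-\eta']$, and satisfies $|p'-b|\le2\eta'$.

*Proof.* The function $\theta(y)=\big(p(y)-\eta'(1+y)\big)/(1-3\eta')$ takes values in $[0,1]$. Divide $Y$ into $N$ equal cells, and give the cells independent uniform labels $U_c\in[0,1]$. For $y$ in cell $c$, let $b(y)=1$ if $U_c<\theta(y)$, and $b(y)=0$ otherwise. Averaging over the labels gives $\mathbb E\,p'(y)=p(y)$.

The weak topology is generated by the integrals of $\phi(y)\prod_{j\in J}\xi_j$, with $\phi$ continuous and $J$ finite. Under $P_{S,p}$, such an integral equals
$$I(p)=\int\phi(y)\prod_{j\in J}p(S^jy)\,d\nu(y).$$
Write $\mathbb E|I(p')-I(p)|^2$ as a double integral over $(y,y')$. The integrand is bounded. By independence, it vanishes whenever the $2|J|$ points $S^jy,S^jy'$ $(j\in J)$ lie in distinct cells.

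These points are distinct for almost every $(y,y')$, because $S$ is aperiodic and $\nu$ is non-atomic. Hence $\mathbb E|I(p')-I(p)|^2\to0$ as $N\to\infty$. For large $N$, some choice of labels therefore satisfies any given finite list of such constraints. □

*Proof of Theorem B.5.* **Step 1: Scales.** Put $\eta_n=4^{-n}/2$ and $\kappa=1/(2\alpha(1/4))<1$. Since $L_\alpha=\infty$, we can choose $1/4=t_0>t_1>\cdots\to0$ with
$$t/\eta_n\le\kappa\,\alpha(t)\qquad(0\le t\le t_n).$$
For $n=0$, this holds by concavity. Put $\delta_n=2^{-n-2}\min\{\varepsilon,(1-\kappa)\alpha(t_{n+1})\}$.

**Step 2: Open conditions.** Fix a metric $\varrho$ for the compact space of probability measures on $Y\times\Sigma$. For $n\ge1$, let $\mathcal U_n$ be the open set of measures $P$ such that:

- $\int|y-u(\xi)|\,dP<1/n$ for some continuous $u$;
- $\int|\xi_0-v(y)|\,dP<3\eta_n$ for some continuous $v$;
- every cylinder of length $n$ in $\Sigma$ has positive probability.

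Suppose that $p$ has the form (7) with $\eta'=\eta_n$. Then $P_{S_a,p}\in\mathcal U_n$ for every $a$. Indeed, $p$ is injective, so Lemma B.6 makes $y$ a function of $\xi$. Also $\mathbb E|\xi_0-b(y)|\le2\eta_n$. Approximating in $L^1$ by continuous functions gives the first two conditions. The third holds because the law of $\xi$ is in $\mathcal M$.

**Step 3: Induction.** We construct functions $p_{n,a}$ that are locally constant in $a$. Write $P_{n,a}=P_{S_a,p_{n,a}}$ and $F_{n,a}=F_{S_a,p_{n,a}}$. Both are continuous in $a$, because the integrals $I(p)$ are. Start from $p_{0,a}\equiv1/2$, so that $F_{0,a}=T_2$, and put $r_0=1$.

Suppose that $p_{n,a}$ and $r_n$ have been chosen, and fix $a_0$. Lemma B.7 gives $p'$ of the form (7), with $\eta'=\eta_{n+1}$, such that at $a=a_0$
$$\varrho(P_{S_a,p'},P_{n,a})<r_n/2,\qquad \sup_x d_{S^1}\big(F_{S_a,p'}(x),F_{n,a}(x)\big)<\delta_n .$$
These inequalities persist on a clopen neighborhood of $a_0$. Finitely many such neighborhoods cover $A$. Make them disjoint, and let $p_{n+1,a}$ be the corresponding $p'$ on each.

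The set $\{P_{n+1,a}:a\in A\}$ is a compact subset of $\mathcal U_{n+1}$. Choose $0<r_{n+1}\le r_n/2$ so that its closed $r_{n+1}$-neighborhood also lies in $\mathcal U_{n+1}$.

**Step 4: The limit is an isomorphism.** The sequence $P_{n,a}$ converges to a measure $P_a$ with $\varrho(P_a,P_{n,a})\le r_n$. Hence $P_a\in\bigcap_n\mathcal U_n$. The measure $P_a$ has first marginal $\nu$. It is invariant under $S_a\times\sigma$, because all the measures involved share this marginal, and $\phi\circ S_a$ is an $L^1(\nu)$-limit of continuous functions whenever $\phi$ is continuous.

By the first two open conditions, under $P_a$ the point $y$ is a function of $\xi$, and $\xi_0$ is a function of $y$. By invariance, every $\xi_j$ is a function of $y$. So $P_a$ is the graph of an isomorphism from $(Y,\nu,S_a)$ to $(\Sigma,\mu_a,\sigma)$, where $\mu_a$ is its second marginal. In particular, $\mu_a$ is non-atomic. It has full support by the third condition.

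Thus $F_a=F_{\mu_a}$ is defined, is topologically conjugate to $T_2$, and is isomorphic to $S_a$. It is the limit of the $F_{n,a}$, uniformly in both $x$ and $a$. Hence it is continuous in $a$ and lies within $\varepsilon$ of $T_2$.

**Step 5: The modulus.** Let $t=d_{S^1}(x,x')\in[t_{n+1},t_n]$. By (6),
$$d_{S^1}(F_a(x),F_a(x'))\le\frac t{\eta_n}+2\sum_{k\ge n}\delta_k\le\kappa\,\alpha(t)+(1-\kappa)\,\alpha(t_{n+1})\le\alpha(t).$$
For $t>1/4$ there is nothing to prove, since then $\alpha(t)>1/2=\operatorname{diam}S^1$. □

*Proof of Corollary 2.4.* Let $R$ be an ergodic automorphism. It is aperiodic, so Theorem 2.3 applies if its entropy is zero.

Otherwise, let $R_0$ be its Pinsker factor, which has zero entropy. By the Rokhlin–Sinai theorem, $\mathcal K_R\cong\mathcal K_{R_0}\oplus V$, where $V$ is the bilateral shift of countably infinite multiplicity [16]. The time-one map $R_1$ of the horocycle flow of a compact hyperbolic surface is aperiodic, has zero entropy, and satisfies $\mathcal K_{R_1}\cong1\oplus V$ [17].

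Hence $R_0\times R_1$ is aperiodic of zero entropy. Its Koopman operator is $\mathcal K_{R_0}\oplus(\mathcal K_{R_0}\otimes V)\cong\mathcal K_{R_0}\oplus V$. Apply Theorem 2.3 to this product. □

### B.4 Recurrent observables

Among ergodic systems, $\Xi_{\rm rec}=0$ is the property of mild mixing. As we recall it, the non-Borelness of mild mixing among abstract automorphisms is due to Kaufman (see [18]). We do not use that result. We need a family of zero entropy, and we construct one directly.

Let $\mathrm{Tr}$ be the compact zero-dimensional space of subsets of $\mathbb N^{<\mathbb N}$ that are closed under taking initial segments. The trees that have an infinite branch form a non-Borel subset of $\mathrm{Tr}$ [19, Section 27.A].

**Lemma B.8.** *There is a continuous family $(S_T)_{T\in\mathrm{Tr}}$ of aperiodic zero-entropy automorphisms such that $S_T$ has a non-invariant recurrent observable if and only if $T$ has an infinite branch.*

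*Proof.* **Step 1: Construction.** Enumerate $\mathbb N^{<\mathbb N}$ as $s_1,s_2,\dots$, and assign to $s_i$ the block of positions $I_i=\{i^2,\dots,i^2+i-1\}$. Let $w$ consist of independent bits $\beta_j$ $(j\ge1)$ and $\chi_s$ $(s\in\mathbb N^{<\mathbb N})$, with
$$\mathbb P(\beta_j=1)=\tfrac12,\qquad\mathbb P(\chi_s=1)=1-2^{-|s|-1}.$$
A node $s$ is *marked* if $s\in T$ and $\chi_{s'}=1$ for every initial segment $s'$ of $s$, including $s$ itself. A position $j$ is *blank* if it lies in the block of a marked node. Define
$$\theta_T(w)=\sum_{j\text{ not blank}}\beta_j2^{-j},\qquad S_T(w,x)=(w,\,x+\theta_T(w))\quad(x\in S^1).$$

Infinitely many positions lie in no block, so $\theta_T$ is almost surely irrational. Thus $S_T$ is aperiodic. Its ergodic components are rotations, so its entropy is zero. The angle $\theta_T(w)$ is continuous in $T$, uniformly in $w$, so the family is continuous. A fixed measure isomorphism transfers it to $(Y,\nu)$.

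**Step 2: A branch gives recurrence.** Let $s_{i_1},s_{i_2},\dots$ be the nodes of an infinite branch. The event $B$ that all of them are marked has probability $\prod_{k\ge0}(1-2^{-k-1})>0$. With $n_k=2^{i_k^2-1}$, we have $\operatorname{dist}(n_k\theta_T,\mathbb Z)\le2^{-i_k}$ on $B$. So $1_B(w)e^{2\pi ix}$ is recurrent and not invariant.

**Step 3: Recurrence gives a branch.** Let $g=\sum_lg_l(w)e^{2\pi ilx}$ be non-invariant and recurrent along $n_k$. For some $l\ne0$, the event $B=\{g_l\ne0\}$ has positive probability. With $N_k=|l|n_k$, we have $\operatorname{dist}(N_k\theta_T,\mathbb Z)\to0$ in probability on $B$.

Choose $j_k$ with $1/4<N_k2^{-j_k}\le1/2$, and let $\tau_k$ flip the bit $\beta_{j_k}$. We have $j_k\to\infty$. Approximating $B$ by events that depend on finitely many bits shows that $\mathbb P(B\,\triangle\,\tau_kB)\to0$. Thus, for all $w\in B$ outside a set of probability $o(1)$, both $N_k\theta_T(w)$ and $N_k\theta_T(\tau_kw)$ lie within $1/8$ of $\mathbb Z$. If $j_k$ is not blank, these two numbers differ by $N_k2^{-j_k}$, which is impossible.

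For large $k$, the position $j_k$ therefore lies in the block of a node $u_k\in T$, and
$$\mathbb P(B\cap\{u_k\text{ is marked}\})\to\mathbb P(B).\tag{8}$$
There are infinitely many distinct $u_k$, since $j_k\to\infty$.

Suppose that $T$ has no infinite branch. Apply König's lemma to the tree generated by the $u_k$. Along a subsequence, the $u_k$ then extend distinct children $c_k$ of a single node $u$. Approximating $B$ as before gives
$$\mathbb P(B\cap\{\chi_{c_k}=1\})\to(1-2^{-|u|-2})\,\mathbb P(B)<\mathbb P(B).$$
This contradicts (8). □

*Proof of Theorem 2.5.* **Step 1: Lipschitz moduli.** Let $F\in\Omega^{\alpha,u}$. By Lemma B.2, $|F'|=1$ almost everywhere, and almost every point has one preimage. If the lift of $F$ took the same value at two points less than $1$ apart, it would be non-constant between them, and a whole interval of values would have two preimages. So the lift is strictly monotone. Being Lipschitz, it is affine with slope $\pm1$.

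Every rotation or reflection other than the identity has an eigenvalue different from $1$. Hence $\Xi_{\rm rec}(F)=1$ exactly when $F\ne\mathrm{id}$. Test a dense sequence of points at increasing accuracy, and output $1$ as soon as some point is seen to move. This computes $\Xi_{\rm rec}$ in one limit.

**Step 2: Non-Lipschitz moduli.** Apply Theorem B.5 to the family of Lemma B.8. This gives a continuous map $T\mapsto F_T\in\Omega^{\alpha,u}$, with $\Xi_{\rm rec}(F_T)=1$ exactly when $T$ has an infinite branch. That set of trees is not Borel. By Lemma A.2, no tower of finite height exists. □
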